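# On the Optimal Routing of Cyclic Hierarchical Federated Learning in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cyclic Hierarchical Federated Learning (CHFL), one model travels through $M$ edge servers, each of which trains it with its own clients. The architecture is meant for servers spread over a large region, but its convergence theory visits them in a uniformly random order, so the model crosses the region at almost every hop. We ask how far the model really has to travel to get the benefit of a random order, and we answer this up to absolute constants for every placement of the servers in the plane.

Let $r_1\ge\dots\ge r_M$ be the distances of the servers from their coordinatewise median, and let $J\asymp\sum_k r_k/\sqrt k$. If each round may have length $\ell$, at least three times that of the shortest tour, the best routing multiplies the inter-edge heterogeneity by $\Theta(1+J^2/\ell^2)$. We prove upper and lower bounds with this factor for strongly convex, general convex and non-convex objectives. Our routes use only the locations, while the lower bounds also cover routes chosen with full knowledge of the data. In particular, any $M$ servers in the unit square admit tours of length $\mathcal O(\sqrt M)$ with the same convergence rate as uniformly random tours, whose length can be $\Theta(M)$.

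## 1 Introduction

Hierarchical Federated Learning (HFL) places edge servers between the clients and the cloud (Liu et al., 2020). Cyclic HFL removes the cloud: an edge server runs several rounds of federated averaging and hands the result to another edge server. Anonymous (n.d.) analyzes this scheme and motivates it by deployments over large geographic regions. In the strongly convex case, the inter-edge heterogeneity $\sigma_g^2$ contributes an error of order $\sigma_g^2/(MT^2)$ after $T$ global rounds. The factor $1/M$ comes from the random visiting order, and the cost of transmission is not modeled.

For dispersed servers this cost matters. On a square grid of unit side, a random order has length $\Theta(M)$. The shortest ring has length $\Theta(\sqrt M)$, but it loses the factor $1/M$ when the data vary with location. Measured by distance traveled, these two choices give the same heterogeneity error. It is therefore natural to ask whether a route can be both short and well mixed. Our contributions are the following.

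- We determine the trade-off between the length of a random tour and the size of its partial sums, for **every** finite planar set and with no logarithmic loss. It depends on the locations through the single number $J$. The same statement is false in three dimensions.
- We derive convergence guarantees for CHFL along these tours in the three standard cases. On a grid, the strongly convex inter-edge term improves by a factor $M$ at equal distance traveled (Tab. 1).
- We prove that the resulting inter-edge terms are tight for every placement. The hard instance works against all short tours at once, so adapting the route to the data does not help in the worst case.

Table 1: Strongly convex inter-edge term for a grid of $M$ servers in the unit square.¹

| Visiting order | Length per round | After $T$ rounds | After distance $B$ |
|---|---|---|---|
| Uniform (Anonymous, n.d.; Li & Lyu, 2025) | $M$ | $1/(MT^2)$ | $M/B^2$ |
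| Fixed shortest ring | $\sqrt M$ | $1/T^2$ | $M/B^2$ |
| **This paper** | $\sqrt M$ | $1/(MT^2)$ | $1/B^2$ |
| **Lower bound, any orders** | at most $\ell$ | $(1/M+1/\ell^2)/T^2$ | $1/B^2$, with $B=\ell T$ |

¹ We omit the factor $L\sigma_g^2/\mu^2$, absolute constants, and the logarithms that come from tuning the learning rate.

## 2 Related Work

### 2.1 Cyclic and Sequential Federated Learning

Cho et al. (2023) study cyclic participation. Li & Lyu (2025) prove sharp bounds for sequential training in a uniformly random order, building on the theory of random reshuffling (Mishchenko et al., 2020; Cha et al., 2023). It is known that an order affects convergence through partial sums of gradients, and that good orders can be computed from the gradients (Mohtashami et al., 2022; Lu et al., 2022). Those works put no price on moving between components.

On the network side, Marfoq et al. (2020) use traveling salesman tours to optimize throughput. Yan et al. (2024) pass the model between adjacent edge servers, with bounds that retain a heterogeneity floor. Maejima et al. (2026) choose routes from label statistics, and Even (2023) analyzes Markovian routes. We know of no earlier characterization of the heterogeneity error attainable with tours of a given length.

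Our upper-bound analysis follows the client-drift method of Karimireddy et al. (2020) and Li & Lyu (2025). Our lower bound uses a rotationally symmetric version of the piecewise quadratics of Rajput et al. (2020) and Cha et al. (2023).

### 2.2 Short Tours and Discrepancy

Few (1955) showed by a strip construction that $M$ points in the unit square have a tour of length $\mathcal O(\sqrt M)$. Theorem 4.1 shows that a tour of this length can also be as balanced as a random permutation.

The closest phenomenon is Beck's (2010) super-uniformity: a typical billiard path in the square samples any fixed measurable set with polylogarithmic error. Grepstad & Larcher (2016) obtain bounded error for polygons and smooth convex sets. These results concern Lebesgue measure, and they suggested our use of a random direction. Here the point set is arbitrary, and each point is visited exactly once.

We combine four classical tools:

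- the scrambled van der Corput order and its Haar analysis (Owen, 1997);
- the half-derivative smoothing of the Radon transform (Natterer, 1986);
- optimal transport to a finite set (Brenier, 1991; Aurenhammer et al., 1998);
- the bounded variation of monotone maps (Alberti & Ambrosio, 1999).

A one-dimensional relative of $J$ appears in Bobkov & Ledoux (2019).

## 3 Preliminary on Cyclic HFL in the Plane

### 3.1 Notations

There are $M\ge2$ edge servers. Server $i$ has a set $\mathcal N_i$ of $N$ clients with objectives $F_j$. We write $f_i=\frac1N\sum_{j\in\mathcal N_i}F_j$ and $f=\frac1M\sum_i f_i$.

The servers sit at distinct points $p_1,\dots,p_M\in\mathbb R^2$. A *tour* is a permutation $\pi$ of the servers. Its length is that of the closed polygon $p_{\pi(1)},\dots,p_{\pi(M)}$, and $\ell_*$ is the shortest possible length. Let $c$ be a coordinatewise median of the points, and let $r_1\ge\dots\ge r_M$ be their distances from $c$. Define

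$$J=\int_0^\infty\sqrt{\#\{i:\|p_i-c\|>r\}}\,dr=\sum_{k=1}^M r_k\big(\sqrt k-\sqrt{k-1}\big),\qquad \Lambda(\ell)=1+\frac{J^2}{\ell^2}.$$

In the unit square, $J\le\sqrt{2M}$.

**Definition 3.1.** A random tour is *$\lambda$-balanced* if, for all Euclidean vectors $g_1,\dots,g_M$ with sum zero,

$$\frac1M\sum_{m=0}^{M-1}\mathbb E\Big\|\sum_{k\le m}g_{\pi(k)}\Big\|^2\le\lambda\sum_i\|g_i\|^2 .$$

The uniform tour has $\lambda=(M+1)/(6M)$. Every tour is $M$-balanced.

### 3.2 Assumptions

**Assumption 3.2** (Bounded variance). *Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.*

**Assumption 3.3** (Smoothness). *Every $F_j$ is $L$-smooth, and $f^*=\inf f$ is finite.*

**Assumption 3.4** (Inter-edge and intra-edge heterogeneity). *We have*

$$\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2,\qquad \frac1{MN}\sum_i\sum_{j\in\mathcal N_i}\|\nabla F_j(x)-\nabla f_i(x)\|^2\le\sigma_c^2 .$$

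*In the convex cases this is required only at a minimizer $x^*$ of $f$. In the non-convex case it is required at every $x$.*

Convexity and $\mu$-strong convexity refer to each $F_j$. We assume $\|x^0-x^*\|\le D$ in the convex cases and $f(x^0)-f^*\le H$ in the non-convex case.

### 3.3 Description of CHFL with Balanced Tours

In global round $t$, the model $x^t$ follows a tour. Each server performs $R$ edge rounds before passing the model on. In an edge round, its clients take $K$ SGD steps with learning rate $\eta$ from the current model, and the server averages their results. The last server outputs $x^{t+1}$. The effective learning rate is $\tilde\eta=MRK\eta$. The hop between two rounds has length at most $\ell_*/2$, so it changes the total distance by only a constant factor.

We change only the distribution of the tour. Algorithm 1 gives each server a virtual position in a disc, cuts the disc into strips, and interleaves the strips.

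**Algorithm 1** Balanced tour

1. Group the servers into shells $\{i:2^{k-1}<\|p_i-c\|\le2^k\}$, $k\in\mathbb Z$. A server located at $c$ forms its own shell.
2. For each nonempty shell, with $a$ servers:
   - Choose numbers $\beta_i$ such that each cell $C_i=\{x:\langle p_i,x\rangle-\beta_i=\max_j(\langle p_j,x\rangle-\beta_j)\}$ meets the unit disc $\Omega$ in area $\pi/a$. Here $i,j$ range over the shell.
   - Draw independent uniform points $X_i\in C_i\cap\Omega$, a uniform unit vector $\theta$, and a uniform $U\in[0,2)$.
   - Let $n$ be the power of two in $[4\sqrt a,8\sqrt a)$, and set $w=4/n$. Create a block of $n$ slots, and put server $i$ in slot $1+\lfloor(\langle\theta,X_i\rangle+1+U)/w\rfloor$.
   - Sort each slot by $\langle\theta^\perp,X_i\rangle$.
3. Concatenate the blocks in nonincreasing order of size. Pad with empty slots up to a power of two.
4. Order the slots recursively: order the left and right halves, then alternate between them. An independent fair coin decides which half starts.
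5. Visit the servers slot by slot.

Such numbers $\beta_i$ exist for any distinct points (Aurenhammer et al., 1998). The cells describe the quadratic optimal transport from $\Omega$ to the shell.

## 4 Convergence Theory

We first state the geometric result and then its consequences for CHFL. All proofs are in Appendix B.

**Theorem 4.1.** *For every placement of the servers in the plane:*

*(a) Algorithm 1 is $3$-balanced and has expected length at most $184J$.*

*(b) For every $\ell\ge3\ell_*$, there is an $\mathcal O(\Lambda(\ell))$-balanced random tour whose length never exceeds $\ell$.*

*(c) Every $\lambda$-balanced random tour whose length never exceeds $\ell$ has $\lambda\ge\Lambda(\ell)/1156$.*

Let $\hat x$ be the average of $x^0,\dots,x^{T-1}$ with weights proportional to $(1-\mu\tilde\eta/2)^{-t}$, where $\mu=0$ in the general convex case. Write $\Pi_{sc}$ and $\Pi_{gc}$ for $\mathbb Ef(\hat x)-f^*$ in the two convex cases, and set $\Pi_{nc}=\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2$.

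**Theorem 4.2.** *Let Assumptions 3.2–3.4 hold. Run CHFL with independent $\lambda$-balanced tours and $\tilde\eta\le\frac1{12L}$. Set*

$$\bar\sigma^2=\frac{\sigma^2}{MNRK},\qquad \Gamma=\frac{\sigma_c^2+\sigma^2/K}{M^2R^2}+\frac{\lambda\sigma_g^2}{M}.$$

**Strongly convex:**
$$\Pi_{sc}\le\frac{\mu D^2}{2(e^{\mu\tilde\eta T/2}-1)}+4\tilde\eta\bar\sigma^2+9L\tilde\eta^2\Gamma .$$

**General convex:**
$$\Pi_{gc}\le\frac{D^2}{\tilde\eta T}+4\tilde\eta\bar\sigma^2+9L\tilde\eta^2\Gamma .$$

**Non-convex:**
$$\Pi_{nc}\le\frac{4H}{\tilde\eta T}+8L\tilde\eta\bar\sigma^2+10L^2\tilde\eta^2\Gamma .$$

*The two convex bounds also hold if one tour is drawn at the start and used in every round.*

**Corollary 4.3.** *Let $\ell\ge3\ell_*$, and define $\Gamma$ with $\lambda=\Lambda(\ell)$. With the tours of Theorem 4.1(b) and suitable learning rates, the following hold.*

**Strongly convex** (for $T\ge24L/\mu$)**:**
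$$\Pi_{sc}=\tilde{\mathcal O}\Big(\frac{\sigma^2}{\mu MNRKT}+\frac{L\Gamma}{\mu^2T^2}+\mu D^2e^{-\mu T/(24L)}\Big).$$

**General convex:**
$$\Pi_{gc}=\mathcal O\Big(\frac{\sigma D}{\sqrt{MNRKT}}+\frac{(L\Gamma D^4)^{1/3}}{T^{2/3}}+\frac{LD^2}T\Big).$$

**Non-convex:**
$$\Pi_{nc}=\mathcal O\Big(\frac{\sigma\sqrt{LH}}{\sqrt{MNRKT}}+\frac{(L^2\Gamma H^2)^{1/3}}{T^{2/3}}+\frac{LH}T\Big).$$

**Theorem 4.4.** *Fix a placement, $\ell\ge\ell_*$, the integers $N,R,K$, and positive $L,\sigma_g,D,H$. In the strongly convex case also fix $0<\mu\le L/2$. Put $\zeta^2=\Lambda(\ell)\sigma_g^2/M$.*

*For all sufficiently large $T$, each case has an instance with $\sigma=\sigma_c=0$ satisfying the bound below. The bound holds for every $\eta\in(0,\frac1{2L}]$, every sequence of tours of length at most $\ell$, and every convex combination $x$ of $x^0,\dots,x^T$. The implied constants are absolute.*

**Strongly convex:** $\ f(x)-f^*=\Omega\big(L\zeta^2/(\mu^2T^2)\big)$.

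**General convex:** $\ f(x)-f^*=\Omega\big((L\zeta^2D^4)^{1/3}/T^{2/3}\big)$.

**Non-convex:** $\ \|\nabla f(x)\|^2=\Omega\big((L^2\zeta^2H^2)^{1/3}/T^{2/3}\big)$.

### 4.1 Convergence Rate

Routing enters all three rates through the quantity

$$\frac{\sigma_g^2}{M}\Big(1+\frac{J^2}{\ell^2}\Big).$$

The upper and lower bounds on this contribution agree up to constants, apart from the usual logarithms in the strongly convex case. Thus a length of order $J$ per round is necessary and sufficient to match a uniformly random order. Longer tours bring no further worst-case gain.

### 4.2 Effect of the Tour Length

Suppose that the total distance $B=\ell T$ is fixed. The strongly convex inter-edge term becomes

$$\frac{L\sigma_g^2}{\mu^2B^2}\cdot\frac{\ell^2+J^2}{M}.$$

Its best value has order $L\sigma_g^2J^2/(\mu^2MB^2)$, attained at $\ell\asymp J$. So $J/\sqrt M$ acts as an effective diameter of the deployment. In a bounded region, **the inter-edge error at a given distance traveled is bounded independently of the number of servers**.

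### 4.3 Discussion and Limitations

We measure the cost of a hop by its Euclidean length. Computation and fixed per-hop delays add the same amount to every tour. They leave the theorems unchanged but reduce the gain in wall-clock time. The constants are large and have not been optimized.

We claim tightness only for the inter-edge terms, and only for CHFL with a constant learning rate and full participation. Methods with control variates are outside the lower bound. The hard instances have dimension $\mathcal O(M)$, and data-dependent orders can do better in much smaller dimension.

## 5 Examples

We report no experiments. The following placements illustrate the theorems.

**A grid.** For a square grid in the unit square, $\ell_*\asymp J\asymp\sqrt M$, while a uniform tour has mean length $\Theta(M)$. This gives Tab. 1. Its first two rows are also tight, by Remark B.8.

**A line.** For equally spaced servers on a unit segment, $\ell_*=2$ but still $J\asymp\sqrt M$. A line has a much shorter ring than a grid, yet balancing it takes just as much travel.

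**A city with remote sites.** Put $1\le k\le M/16$ servers at distance between $1$ and $2$ from the origin, and the rest within distance $\sqrt{k/M}$. Then $J\asymp\sqrt k$, while a uniform tour has mean length $\Omega(k)$.

**Three dimensions.** Put a tiny cluster of $m$ servers at each point of an $m\times m\times m$ grid in the unit cube, so that $M=m^4$. Both $\ell_*$ and $J$ have order $\sqrt M$. Nevertheless, tours of length $\mathcal O(\sqrt M)$ have $\lambda=\Omega(M^{1/4})$ (Remark B.8). Hence Theorem 4.1(b) fails in $\mathbb R^3$.

## 6 Conclusion

We determined how far the model must travel in CHFL to average out inter-edge heterogeneity. In the plane the answer is the radial sum $J$, whatever the finer structure of the placement. It is attained without looking at the data, and for convex objectives a single ring drawn once suffices. Identifying the corresponding quantity, up to constants, for an arbitrary latency metric is left open.

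## A Notation Table

| Symbol | Definition |
|---|---|
| $M,\ N$ | number of edge servers, clients per server |
| $T,\ R,\ K$ | global rounds, edge rounds, local steps |
| $\eta,\ \tilde\eta$ | learning rate, effective rate $MRK\eta$ |
| $\ell,\ \ell_*$ | allowed tour length, shortest tour length |
| $J,\ \Lambda(\ell)$ | radial sum of the placement, $1+J^2/\ell^2$ |
| $\lambda$ | balance parameter of a random tour |
| $\sigma^2,\ \sigma_c^2,\ \sigma_g^2$ | SGD variance, intra-edge and inter-edge heterogeneity |

## B Proofs

### B.1 Proof of Theorem 4.1(a) and (b)

Given vectors $g_i$, let $S_s$ be their sum over slot $s$. The letter $I$ always denotes a dyadic interval of at least two slots. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put

$$\hat S_I=\frac1{|I|}\sum_sh_I(s)S_s .$$

#### B.1.1 Interleaving

**Lemma B.1.** *Fix the contents of the slots, and suppose $\sum_sS_s=0$. For a slot $s$, let $P$ be the set of slots visited before $s$, and let $Z_s=\sum_{s'\in P}S_{s'}+S_s/2$. Over the coins of step 4,*
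$$\mathbb EZ_s=0,\qquad \mathbb E\|Z_s\|^2\le V:=\sum_I\|\hat S_I\|^2 .$$

*Proof.* The Haar expansion $S_{s'}=\sum_Ih_I(s')\hat S_I$ gives $Z_s=\sum_Ia_I\hat S_I$, where
$$a_I=\sum_{s'\in P}h_I(s')+\tfrac12h_I(s).$$
Let $\epsilon_I=1$ if the left half of $I$ starts, and $\epsilon_I=-1$ otherwise. The visits to $I$ alternate between its halves. Hence:

- if $s\in I$, then $a_I=\epsilon_I/2$;
- if $s\notin I$, then $a_I=\epsilon_I$ when $|P\cap I|$ is odd, and $a_I=0$ otherwise.

Flipping $\epsilon_I$ only permutes the slots of $I$ among the positions they occupy. In both cases it negates $a_I$, so $\mathbb Ea_I=0$.

Now let $I\ne I'$. If both contain $s$, then $\mathbb Ea_Ia_{I'}=0$ by independence. Otherwise we can label them so that $s\notin I$ and $I'\not\subset I$. Flipping $\epsilon_I$ then negates $a_I$ and preserves $a_{I'}$, so again $\mathbb Ea_Ia_{I'}=0$. Since $|a_I|\le1$, the lemma follows. ∎

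#### B.1.2 One Shell

**Lemma B.2.** *Consider a shell of $a$ servers within distance $r$ of $c$. For each slot, take the closed path from $c$ through its servers in order. The expected total length of these paths is at most $46r\sqrt a$.*

*Proof.* Translate and scale so that $c=0$ and $r=1$. The cells are unchanged after rescaling the $\beta_i$. Define $\tau(x)=p_i$ on the interior of $C_i$. Let $\Omega'$ be the disc of radius $2$, and put

$$W=\sum_{i<j}\|p_i-p_j\|\cdot\operatorname{length}(C_i\cap C_j\cap\Omega').$$

On a side shared with $C_j$, the outer normal of $C_i$ is $(p_j-p_i)/\|p_j-p_i\|$. Apply the divergence theorem to the constant field $p_i$ on $C_i\cap\Omega'$, and sum over $i$. With $\nu$ the outer normal of $\Omega'$, this gives

$$W=\oint_{\partial\Omega'}\langle\tau,\nu\rangle\le4\pi .\tag{1}$$

Each slot corresponds to a strip of width $w$. Let $Y_i=X_i-u_i\theta$ be the projection of $X_i$ onto the lower boundary line of its strip. Since $w$ divides $2$, the offset $u_i$ is uniform on $[0,w)$ given $X_i$ and $\theta$. Since $w\le1$, we have $Y_i\in\Omega'$.

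Almost surely, the lines and segments below cross cell sides transversally and avoid cell vertices. The variation of $\tau$ along them is then the sum of the jumps $\|p_i-p_j\|$ over the sides crossed.

The points $Y_i$ of a slot occur in order along a line. By the triangle inequality, the hops inside all slots have total length at most

$$2\sum_i\|\tau(X_i)-\tau(Y_i)\|+\sum_{\text{lines}}\big(\text{variation of }\tau\text{ on the line, within }\Omega'\big).$$

A side of length $b$ meets at most $b/w$ lines in expectation. So the second term has mean at most $W/w$.

The set of $x$ for which $[x-u\theta,x]$ meets that side has area at most $ub$. The densities of the $X_i$ sum to $a/\pi$ on $\Omega$. So the first term has mean at most $2(a/\pi)(w/2)W$.

The trips from and to $c$ add at most $2n<16\sqrt a$. Using (1) and $\frac1{2\sqrt a}<w\le\frac1{\sqrt a}$, the total is at most $(8\pi+4+16)\sqrt a\le46\sqrt a$. ∎

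**Lemma B.3.** *Consider a shell of $a$ servers carrying arbitrary vectors $g_i$. Let $m_i$ be the number of servers in the slot of $i$. Then*

$$\mathbb E\sum_{I\subseteq\text{block}}\|\hat S_I\|^2\le\frac32\sum_i\|g_i\|^2,\qquad \mathbb Em_i^2\le4a .$$

*Proof.* By summing over coordinates, we may take the $g_i$ to be real. Condition on $\theta$ and $U$, and split each second moment into a variance and a squared mean.

*Bounding the variances.* The $X_i$ are independent, so the variances sum to at most

$$\sum_I|I|^{-2}\sum_ig_i^2\,\mathbb P(\text{slot of }i\in I)\le\sum_ig_i^2\sum_{k\ge1}4^{-k}=\frac13\sum_ig_i^2 .$$

*Bounding the squared means.* Let $G=\frac a\pi\sum_ig_i\mathbf 1_{C_i\cap\Omega}$, so that $\|G\|_2^2=\frac a\pi\sum_ig_i^2$. For $b\in\{2w,4w,\dots,4\}$, put

$$\psi_b=\mathbf 1_{[0,b/2)}-\mathbf 1_{[b/2,b)},\qquad \Phi_b(t)=\int G(x)\,\psi_b(\langle\theta,x\rangle-t)\,dx .$$

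The conditional means of the $\hat S_I$ with $|I|w=b$ are $\frac wb\Phi_b(kb-1-U)$, for distinct integers $k$. The intervals swept by $kb-1-U$ cover each real number at most $\lceil2/b\rceil\le4/b$ times, and $U$ has density $1/2$. Averaged over $U$, the squares of these means therefore sum to at most

$$\frac{2w^2}{b^3}\int\Phi_b(t)^2dt=\frac{2w^2}{b^3}\int_{\mathbb R}|\mathcal FG(\omega\theta)|^2\,|\mathcal F\psi_b(\omega)|^2d\omega .$$

Here $\mathcal F$ is the Fourier transform with kernel $e^{-2\pi\mathrm i\langle\xi,x\rangle}$, and the equality is Plancherel's theorem.

With $y=\pi b|\omega|/2$, we have $|\mathcal F\psi_b(\omega)|=2\sin^2y/(\pi|\omega|)$. The values of $y$ form a geometric progression of ratio $2$, so

$$\sum_b\frac{|\mathcal F\psi_b(\omega)|^2}{b^3}=\frac{\pi|\omega|}2\sum_y\frac{\sin^4y}{y^3}\le\frac{\pi|\omega|}2\sum_y\min\{y,y^{-3}\}\le\frac{\pi|\omega|}2\Big(2+\frac87\Big)\le5|\omega| .$$

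The factor $|\omega|$ is exactly the Jacobian of polar coordinates in the plane:

$$\mathbb E_\theta\int_{\mathbb R}|\mathcal FG(\omega\theta)|^2|\omega|\,d\omega=\frac{\|G\|_2^2}{\pi}.$$

Hence the squared means contribute at most $10w^2a\,\pi^{-2}\sum_ig_i^2\le10\pi^{-2}\sum_ig_i^2$. Since $\frac13+\frac{10}{\pi^2}<\frac32$, the first claim follows.

*Bounding $m_i$.* A strip meets $\Omega$ in area at most $2w$. Given $\theta$, $U$ and $X_i$, the number $m_i-1$ is a sum of independent indicators with mean $m\le2aw/\pi\le2\sqrt a/\pi$. The conditional second moment of $m_i$ is thus at most $1+3m+m^2\le4a$. ∎

#### B.1.3 Combining the Shells

*Proof of Theorem 4.1(a).* Let shell $k$ have $a_k$ servers and $n_k$ slots. For $r\in[2^{k-2},2^{k-1}]$, at least $a_k$ servers are farther than $r$ from $c$. Hence $\sum_k2^k\sqrt{a_k}\le4J$.

The tour is a shortcut of the closed paths in Lemma B.2, and the path of a server at $c$ has length zero. So the expected length is at most $46\cdot4J=184J$.

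Now let $\sum_ig_i=0$. Write $E=\sum_i\|g_i\|^2$, and let $E_k$ be the part of this sum from shell $k$. By step 3, each block is a dyadic interval. An interval $I$ not contained in a block is a union of whole blocks and padding. For such $I$, the Cauchy–Schwarz inequality and $\sqrt{a_k}\le n_k/4$ give

$$\|\hat S_I\|^2\le\Big(\sum_{\text{block }k\subset I}\frac{\sqrt{a_kE_k}}{|I|}\Big)^2\le\frac1{16}\sum_{\text{block }k\subset I}\frac{n_k}{|I|}E_k .$$

For a fixed block, the ratios $n_k/|I|$ over its strict ancestors sum to at most $1$. Together with Lemma B.3, this gives $\mathbb EV\le(\frac32+\frac1{16})E$.

Let server $i$ lie in slot $s$. The sum of the vectors visited before $i$ is $Z_s+\frac12\sum_{j\in s}\pm g_j$, with signs that do not depend on the coins. By Lemma B.1, its second moment over the coins is at most $V+\frac14m_i\sum_{j\in s}\|g_j\|^2$. Averaging over $i$ and over the remaining randomness gives at most

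$$\mathbb EV+\frac1{4M}\sum_j\mathbb Em_j^2\,\|g_j\|^2\le\Big(\frac32+\frac1{16}+1\Big)E\le3E .\qquad∎$$

This proof did not use that $c$ is a median. It applies to any nonempty set and any center, with $J$ computed from that center.

*Proof of Theorem 4.1(b).* Let $q=\lceil(1104J/\ell)^2\rceil$, so that $q=\mathcal O(\Lambda(\ell))$. If $q>M$, the shortest tour is $q$-balanced and we are done.

Otherwise, cut the shortest tour into $M'=\lfloor M/q\rfloor$ arcs, each with between $q$ and $2q$ servers. Represent each arc by its server nearest to $c$. A representative farther than $r$ from $c$ accounts for at least $q$ such servers. So the representatives have radial sum $J'\le J/\sqrt q$ about $c$.

Run Algorithm 1 on the representatives, conditioned on length at most $368J'$. This event has probability at least $1/2$, so the resulting tour is $6$-balanced. Replace each representative by its whole arc, which adds at most twice the length of the arc. The total length is at most $368J/\sqrt q+2\ell_*\le\ell$.

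It remains to check balance. Let $E_\alpha=\sum_{i\in\alpha}\|g_i\|^2$ for an arc $\alpha$, and let $P_\alpha$ be the sum of the vectors visited before $\alpha$. The squared norms of the arc sums add up to at most $2qE$, so $\frac1{M'}\sum_\alpha\mathbb E\|P_\alpha\|^2\le12qE$.

The sum preceding any server of $\alpha$ has squared norm at most $2\|P_\alpha\|^2+4qE_\alpha$. Since $q/M\le1/M'$ and $q\le M$, the average over servers is at most

$$\frac{2q}M\sum_\alpha\big(2\,\mathbb E\|P_\alpha\|^2+4qE_\alpha\big)\le48qE+8qE=56qE .\qquad∎$$

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

Fix a global round, and condition on its starting point $x$. Number its steps $k=0,\dots,Q-1$, where $Q=MRK$. Let $e(k)$ be the active server, $x_{k,j}$ the models of its clients, and $\bar x_k$ their mean. Write $\operatorname{avg}$ for the average over all $QN$ pairs $(k,j)$. Each client occurs in exactly $RK$ pairs. Define

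$$\mathcal E=\mathbb E\operatorname{avg}\|x_{k,j}-x\|^2,\qquad \Delta=f(x)-f^* .$$

Let $\mathcal G=2L\Delta$ in the convex cases, and $\mathcal G=\|\nabla f(x)\|^2$ in the non-convex case.

**Lemma B.4.** *If $\tilde\eta\le\frac1{12L}$, then $\mathcal E\le14\tilde\eta^2\mathcal G+4\tilde\eta^2(\Gamma+\bar\sigma^2)$.*

*Proof.* Put $b_j=\nabla F_j(x^*)$ in the convex cases and $b_j=\nabla F_j(x)-\nabla f(x)$ in the non-convex case. Let $\bar b_i$ be the mean of the $b_j$ over $\mathcal N_i$. Then $\sum_i\bar b_i=0$ and $\operatorname{avg}\|\nabla F_j(x)-b_j\|^2\le\mathcal G$. In the convex cases, the latter follows by averaging the standard inequality

$$\|\nabla F_j(x)-\nabla F_j(x^*)\|^2\le2L\big(F_j(x)-F_j(x^*)-\langle\nabla F_j(x^*),x-x^*\rangle\big).$$

Write the stochastic gradient at $(k,j)$ as

$$\bar b_{e(k)}+(b_j-\bar b_{e(k)})+d_{k,j}+\xi_{k,j},$$

where $d_{k,j}=\nabla F_j(x_{k,j})-b_j$ and $\xi_{k,j}$ is the sampling noise. By smoothness, $\rho:=\mathbb E\operatorname{avg}\|d_{k,j}\|^2\le2L^2\mathcal E+2\mathcal G$.

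*Bounding the motion of the mean.* The second summand has mean zero over the clients. The sums $\sum_{l<k}\bar b_{e(l)}$ interpolate linearly between $RK$ times the partial sums along the tour. By convexity of $\|\cdot\|^2$ and Definition 3.1, their mean square is at most $(RK)^2\lambda M\sigma_g^2$. Therefore

$$\mathbb E\operatorname{avg}\|\bar x_k-x\|^2\le3\eta^2\Big((RK)^2\lambda M\sigma_g^2+Q^2\rho+\frac{Q\sigma^2}N\Big).$$

*Bounding the spread of the clients.* Within an edge round, the starting point and the first summand are common to all clients. The mean minimizes the average squared distance, so

$$\mathbb E\operatorname{avg}\|x_{k,j}-\bar x_k\|^2\le3\eta^2\big(K^2\sigma_c^2+K^2\rho+K\sigma^2\big).$$

The two left-hand sides add up to $\mathcal E$. Hence

$$\mathcal E\le6\tilde\eta^2\rho+3\tilde\eta^2(\Gamma+\bar\sigma^2)\le\tfrac1{12}\mathcal E+12\tilde\eta^2\mathcal G+3\tilde\eta^2(\Gamma+\bar\sigma^2),$$

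and rearranging proves the lemma. ∎

The round ends at $x^+=x-\tilde\eta(\bar g+\bar\xi)$, where $\bar g=\operatorname{avg}\nabla F_j(x_{k,j})$ and $\bar\xi=\operatorname{avg}\xi_{k,j}$. We have $\mathbb E\bar\xi=0$ and $\mathbb E\|\bar\xi\|^2\le\bar\sigma^2$. By smoothness,

$$\mathbb E\|\bar g-\nabla f(x)\|^2\le L^2\mathcal E,\qquad \mathbb E\|\bar g+\bar\xi\|^2\le3\big(\|\nabla f(x)\|^2+L^2\mathcal E+\bar\sigma^2\big).\tag{2}$$

#### B.2.1 Strongly Convex and General Convex

Smoothness and $\mu$-strong convexity, with $\mu\ge0$, give for every $x'$

$$\langle\nabla F_j(x'),x-x^*\rangle\ge F_j(x)-F_j(x^*)-\tfrac L2\|x-x'\|^2+\tfrac\mu2\|x'-x^*\|^2 .$$

Use $\|x'-x^*\|^2\ge\frac12\|x-x^*\|^2-\|x-x'\|^2$ and $\mu\le L$, and average over $x'=x_{k,j}$. This yields

$$\mathbb E\langle\bar g,x-x^*\rangle\ge\Delta+\tfrac\mu4\|x-x^*\|^2-L\mathcal E .$$

Put $\gamma=\mu\tilde\eta/2$. By (2), the bound $\|\nabla f(x)\|^2\le2L\Delta$, and then Lemma B.4,

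$$\begin{aligned}\mathbb E\|x^+-x^*\|^2&\le(1-\gamma)\|x-x^*\|^2-\tfrac32\tilde\eta\Delta+\tfrac94L\tilde\eta\,\mathcal E+3\tilde\eta^2\bar\sigma^2\\&\le(1-\gamma)\|x-x^*\|^2-\tilde\eta\Delta+4\tilde\eta^2\bar\sigma^2+9L\tilde\eta^3\Gamma .\end{aligned}$$

Multiply the inequality for round $t$ by $(1-\gamma)^{-t-1}$, sum over $t<T$, and apply Jensen's inequality. The weights sum to $T$ if $\gamma=0$, and to at least $(e^{\gamma T}-1)/\gamma$ otherwise. Both convex bounds follow.

If one tour is reused, condition on it. The vectors $\bar b_i=\nabla f_i(x^*)$ are the same in every round. The argument then holds with $\lambda M\sigma_g^2$ replaced by their realized mean squared partial sum. The final bound is affine in this quantity, so we may take its expectation.

#### B.2.2 Non-convex

We have $\langle\nabla f(x),\bar g\rangle\ge\frac12\|\nabla f(x)\|^2-\frac12\|\bar g-\nabla f(x)\|^2$. By smoothness, (2) and Lemma B.4,

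$$\begin{aligned}\mathbb Ef(x^+)&\le f(x)-\tfrac38\tilde\eta\|\nabla f(x)\|^2+\tfrac58L^2\tilde\eta\,\mathcal E+\tfrac32L\tilde\eta^2\bar\sigma^2\\&\le f(x)-\tfrac14\tilde\eta\|\nabla f(x)\|^2+2L\tilde\eta^2\bar\sigma^2+\tfrac52L^2\tilde\eta^3\Gamma .\end{aligned}$$

Summing over the rounds completes the proof of Theorem 4.2. ∎

For Corollary 4.3, take $\tilde\eta$ to be the minimum of $\frac1{12L}$ and, in the three respective cases,

$$\frac2{\mu T}\log\Big(2+\frac{\mu^3D^2T^2}{L\Gamma}\Big),\qquad \min\Big\{\frac D{\bar\sigma\sqrt T},\Big(\frac{D^2}{L\Gamma T}\Big)^{1/3}\Big\},\qquad \min\Big\{\sqrt{\frac H{L\bar\sigma^2T}},\Big(\frac H{L^2\Gamma T}\Big)^{1/3}\Big\}.$$

### B.3 Proofs of Theorem 4.1(c) and Theorem 4.4

#### B.3.1 Vectors That No Short Tour Balances

Now number the steps of the whole run consecutively. A *window* consists of $w\le MRK$ consecutive steps, so it meets at most two global rounds. For a set $A$ of servers, let $k_A$ be the number of maximal runs in the window on which $\mathbf 1_A(e(\cdot))$ is constant.

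**Lemma B.5.** *Take a family of sets with $1\le|A|\le M/2$, and weights $\omega_A\ge0$ summing to $1$. Define vectors with one coordinate for each set by*

$$g_i[A]=\sigma_g\sqrt{\omega_AM/|A|}\,\big(\mathbf 1_A(i)-|A|/M\big).$$

*Then $\sum_ig_i=0$ and $\sum_i\|g_i\|^2\le M\sigma_g^2$. If a window starting at step $k$ satisfies*

$$\sum_A\frac{\omega_A|A|}{k_A^2}\ge\frac\Lambda{72},\tag{3}$$

*then, with $\zeta^2=\Lambda\sigma_g^2/M$, every vector $y$ satisfies*

$$\sum_{s=0}^w\Big\|y-\sum_{l<s}g_{e(k+l)}\Big\|\ge\frac{w^2\zeta}{34}.\tag{4}$$

*Proof.* The first two claims follow from $\sum_ig_i[A]=0$ and $\sum_ig_i[A]^2=\omega_A\sigma_g^2(M-|A|)$.

Fix a coordinate $A$, and interpolate that coordinate of the vector in (4) linearly in $s$. This gives a function $\chi$ on $[0,w]$ with $k_A$ linear pieces. Since $|A|\le M/2$, every slope has absolute value at least $\gamma_A=\sigma_g\sqrt{\omega_A|A|/M}$.

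On a piece of length $b$ we have $\int|\chi|\ge\gamma_Ab^2/4$. Also, $|\chi|$ is convex between consecutive integers. Hence

$$\sum_{s=0}^w|\chi(s)|\ge\int_0^w|\chi|\ge\frac{\gamma_Aw^2}{4k_A}.$$

By Minkowski's inequality, the left side of (4) is at least $\frac{w^2}4\big(\sum_A\gamma_A^2/k_A^2\big)^{1/2}$. Now use (3) and $4\sqrt{72}<34$. ∎

**Lemma B.6.** *For every planar placement there is a weighted family for which (3) holds with $\Lambda=\Lambda(\ell)$, in every window of every sequence of tours of length at most $\ell$.*

*Proof.* Include each singleton with weight $1/(2M)$. A singleton has $k_A\le6$, so these sets contribute at least $1/72$.

Next, for the four axis directions $v$ and $t\ge0$, let $A_{v,t}=\{i:\langle p_i-c,v\rangle>t\}$. Since $c$ is a median, $|A_{v,t}|\le M/2$. For each nonempty set $A$ of this form, let $\delta_A$ be the total measure of the parameters $t$ that produce it, summed over $v$. The sums below run over these sets.

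A point farther than $r$ from $c$ lies in some $A_{v,r/\sqrt2}$. Since the square root is subadditive,

$$J_1:=\sum_A\delta_A\sqrt{|A|}\ge J/\sqrt2 .$$

Add these sets to the family with weights $\omega_A=\delta_A\sqrt{|A|}/(2J_1)$.

For a closed tour, let $b_A\ge2$ count the hops with exactly one endpoint in $A$. Then $\sum_A\delta_Ab_A$ is the length of the tour in the $\ell^1$ norm, which is at most $\sqrt2\,\ell$. Each round has at most $b_A+1\le\frac32b_A$ runs. So every window satisfies $\sum_A\delta_Ak_A\le3\sqrt2\,\ell$.

Apply Jensen's inequality to $x\mapsto x^{-2}$ with the probabilities $2\omega_A$:

$$\sum_A\frac{\omega_A|A|}{k_A^2}\ge\frac12\Big(\sum_A\frac{2\omega_Ak_A}{\sqrt{|A|}}\Big)^{-2}=\frac{J_1^2}{2\big(\sum_A\delta_Ak_A\big)^2}\ge\frac{J^2}{72\,\ell^2}.$$

Adding the contribution of the singletons gives (3). ∎

*Proof of Theorem 4.1(c).* Apply (4) to a single tour, with $R=K=1$, $w=M$ and $y=0$. The term $s=M$ vanishes, so the $M$ partial sums have mean norm at least $M\zeta/34$. Their mean square is therefore at least

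$$\frac{\Lambda(\ell)M\sigma_g^2}{1156}\ge\frac{\Lambda(\ell)}{1156}\sum_i\|g_i\|^2 .$$

The same vectors work for every tour of length at most $\ell$, so we may take expectations. ∎

#### B.3.2 The Hard Instance

Write $x=(u,y,z)$, where $u,z$ are real and $y$ lies in the space of the $g_i$. Let $\mathcal K=\{(y,z):\|y\|\le z\}$. For $0<\mu\le L/2$, define

$$\varphi(y,z)=\frac L4\Big(\|y\|^2+z^2+\operatorname{dist}^2\big((y,z),\mathcal K\big)\Big),\qquad F_j(x)=\frac\mu2u^2+\varphi(y,z)+\langle g_i,y\rangle\quad(j\in\mathcal N_i).$$

Half the squared distance to a closed convex set is convex and $1$-smooth. So each $F_j$ is $\mu$-strongly convex and $L$-smooth. Assumption 3.4 holds at every $x$ with $\sigma_c=0$, and we use exact gradients. The minimizer of $f$ is $0$. Since $\varphi$ is $L/2$-strongly convex,

$$f(x)-f^*\ge\frac\mu2u^2+\frac L4z^2,\qquad \|\nabla f(x)\|^2\ge\mu^2u^2+\frac{L^2}4z^2 .\tag{5}$$

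The cone converts any oscillation of $y$ into an upward push on $z$.

**Lemma B.7.** *Suppose that (4) holds in every window, that $\mu T\ge3L$, and that $\eta\le\frac1{2L}$. Start from $(u_0,0,z_0)$, where $u_0>0$ and $z_0=\zeta/(\mu T)$. Then either all iterates have $u\ge u_0/4$, or all iterates have $z\ge z_0/8704$.*

*Proof.* We use $(1-t)^{1/t}\ge1/4$ for $0<t\le1/2$. If $\tilde\eta\le1/(\mu T)$, then $u_k=(1-\eta\mu)^ku_0\ge u_0/4$ for all $k\le MRKT$.

Assume instead that $\tilde\eta>1/(\mu T)$. Put $\alpha=\eta L$ and $w=\min\{MRK,\lfloor1/\alpha\rfloor-1\}\ge1$. Then

$$\gamma:=(w+1)\alpha\le1,\qquad \eta w\ge\min\Big\{\tilde\eta,\frac1{3L}\Big\}\ge\frac1{\mu T}.$$

*Bounding $y$.* Since $\varphi$ is even in $y$ and $L$-smooth, $\|\nabla_y\varphi\|\le L\|y\|$. Let $Y=\sum_{s=0}^w\|y_{k+s}\|$. For $0\le s\le w$, the update rule gives

$$\Big\|y_k-\eta\sum_{l<s}g_{e(k+l)}\Big\|\le\|y_{k+s}\|+\alpha Y .$$

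Summing over $s$ and applying (4) yields $\eta w^2\zeta/34\le2Y$. Hence $Y\ge(w+1)z_0/136$.

*Bounding $z$.* For $z\ge0$, the squared distance to $\mathcal K$ is $\frac12(\|y\|-z)_+^2$. So $z_k\ge0$ implies

$$z_{k+1}=\Big(1-\frac\alpha2\Big)z_k+\frac\alpha4\big(\|y_k\|-z_k\big)_+\ge(1-\alpha)z_k+\frac\alpha4\|y_k\|\ge0 .$$

Iterate this $w+1$ times, and use $(1-\alpha)^{w+1}\ge\max\{1-\gamma,\frac14\}$:

$$z_{k+w+1}\ge(1-\gamma)z_k+\frac{\alpha Y}{16}\ge(1-\gamma)z_k+\gamma\,\frac{z_0}{2176}.$$

By induction, $z_k\ge z_0/2176$ whenever $w+1$ divides $k$. In the following $w$ steps, $z$ decreases by a factor of at most $4$. ∎

*Proof of Theorem 4.4.* Take the vectors from Lemmas B.5 and B.6. Both alternatives of Lemma B.7 pass to convex combinations. By (5),

$$f(x)-f^*=\Omega\big(\min\{\mu u_0^2,\ Lz_0^2\}\big),\qquad \|\nabla f(x)\|^2=\Omega\big(\min\{\mu^2u_0^2,\ L^2z_0^2\}\big).$$

- **Strongly convex.** Take $u_0=D/2$. For large $T$, the first minimum is $Lz_0^2=L\zeta^2/(\mu^2T^2)$.
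- **General convex.** Take $u_0=D/2$ and $\mu^3=L\zeta^2/(D^2T^2)$. Then $Lz_0^2=\mu D^2=(L\zeta^2D^4/T^2)^{1/3}$.
- **Non-convex.** Take $\mu^3=L^2\zeta^2/(HT^2)$ and $u_0^2=H/\mu$. Then $L^2z_0^2=\mu^2u_0^2=(L^2\zeta^2H^2/T^2)^{1/3}$.

In each case $\mu T\to\infty$ and $z_0\to0$, and $\mu\le L/2$ for large $T$. So Lemma B.7 applies. The initial conditions also hold for large $T$: in the convex cases $\|x^0\|^2=D^2/4+z_0^2\le D^2$, and in the non-convex case $f(x^0)-f^*=H/2+Lz_0^2/4\le H$. ∎

**Remark B.8.** The last two proofs use the geometry only through (3). Other families give the remaining claims of Section 5.

1. For arbitrary tours, the singletons alone give (3) with $\Lambda=1$. So the first row of Tab. 1 is tight.
2. For a deterministic tour used in every round, take the single set $A$ of its first $\lfloor M/2\rfloor$ servers. Then $k_A\le4$, and (3) holds with $\Lambda=M$. So the second row is tight.
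3. In the three-dimensional example, take the $m^3$ clusters with equal weights. Each hop between clusters has length $\Omega(1/m)$, so the mean of $k_A$ is $\mathcal O(\ell/m^2)$. By Jensen's inequality, (3) holds with $\Lambda=\Omega(m^5/\ell^2)$. For $\ell=\mathcal O(m^2)$, this gives $\lambda=\Omega(m)=\Omega(M^{1/4})$.
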